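\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\wt}{\widetilde{w}}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Performance Analysis of Diffusion LMS\\ under Local Linear Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the multitask diffusion LMS algorithm of Nassif, Richard, Ferrari, and Sayed, and give a shorter proof of their mean and mean-square-error results. The projection and combination steps are handled together, as one nonexpansive affine map. One triangular recursion then yields the bias, the learning curve, and the steady-state error, and one norm inequality yields the stability conditions in both the mean and the mean-square sense. No approximation is used, and the range of ``sufficiently small'' step-sizes becomes explicit. The same viewpoint proves that the bias and the mean-square error relative to the constrained optimum are $O(\mu)$, which the original work observed in simulations.
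\end{abstract}

\section{Introduction}

Diffusion strategies let a network learn from streaming data by alternating local stochastic-gradient updates with exchanges between neighbors~\cite{lopes}. In multitask networks, the agents estimate parameter vectors that are different but related~\cite{chen}.

Recursions of this type have been analyzed in three main ways. The first propagates a weighted error variance~\cite{lopes,chen,nassif,wang}. The second regards the first two moments of the error as the state of a linear system~\cite{costa,hu}. Along this route, \cite{hu} obtains stability for small step-sizes by eigenvalue perturbation. The third covers general strongly convex costs and gives bounds or expansions rather than exact learning curves. It relies on a Jordan decomposition of the combination matrix~\cite{subspace}, on contractions with symmetric weights~\cite{larsson}, or on Markov chain arguments~\cite{versini}.

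We are concerned here with the problem studied by Nassif, Richard, Ferrari, and Sayed~\cite{nassif}:
\begin{subequations}\label{problem}
\begin{align}
&\underset{w_1,\ldots,w_N}{\text{minimize}}\quad \sum_{k=1}^N J_k(w_k),\\
&\text{subject to}\quad \sum_{\ell\in\cI_p}D_{p\ell}w_\ell+b_p=0,\qquad p=1,\ldots,P,
\end{align}
\end{subequations}
where $\cI_p$ lists the agents tied by constraint $p$. Their paper has no numbered theorem. Its main result is the analysis in \cite[Secs.~IV and V]{nassif}, which makes three assertions:
\begin{enumerate}
\item The algorithm is stable in the mean under an explicit bound on the step-size $\mu$.
\item It is mean-square stable if a certain matrix $\cF$ is also stable, and this holds for small $\mu$.
\item Its bias, learning curve, and steady-state error have closed forms, relative both to the minimizers of the $J_k$ and to the solution of~\eqref{problem}.
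\end{enumerate}
The original argument uses a block-by-block evaluation of the projector, block Kronecker products, and a bounded-input argument for a time-varying driving term. It refers to earlier papers for the learning curve, and it justifies the claim about small $\mu$ by approximating $\cF$.

We shall prove all three assertions without these steps, and without perturbation theory or Jordan forms. The point is that the network enters the proof only through a matrix $\cQ$ with $\|\cQ\|\le1$, which multiplies the symmetric matrix of the adaptation step. The complete proof occupies Sections~\ref{sec:wo} and~\ref{sec:transfer}. Section~\ref{sec:small} goes beyond~\cite{nassif} and proves the $O(\mu)$ laws. The appendices replace two further computations of~\cite{nassif} by a few lines each.

Several ingredients are borrowed. The triangular moment recursion is the device of~\cite{costa,hu}. The first-moment case of our norm inequality is the argument of~\cite{nassif}, which has a precedent in~\cite{tu}. For a single LMS filter, the symmetry of the second-moment operator and the contraction under a fourth-moment condition are used in~\cite{defossez,jain}. Separating the offset of a fixed point from the fluctuations around it follows~\cite{larsson,versini}. What we add is the common treatment of both moments through $\cQ$, the range argument of Section~\ref{sec:small}, and the pathwise identity of Appendix~\ref{app:order}.

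\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\rho(\cdot)$ for the spectral radius, and $\|x\|_\Sigma^2=x^\top\Sigma x$. A matrix $X$ is stable if $\rho(X)<1$. The symbol $\preceq$ denotes the semidefinite order. We use the ordinary Kronecker product, with $X^{\otimes1}=X$ and $X^{\otimes2}=X\otimes X$, and the ordinary $\vc$ operator. The block versions in~\cite{nassif} differ from these only by a reordering of coordinates. Equation numbers of~\cite{nassif} refer to its arXiv version.

\section{Problem Formulation and Distributed Solution}

\subsection{Problem formulation and assumptions}

At time $i$, agent $k$ observes a real regressor $x_k(i)$ of length $M_k$ and the scalar
\begin{equation}\label{model}
d_k(i)=x_k^\top(i)w_k^o+z_k(i).
\end{equation}
The data model is that of~\cite{nassif}.

\begin{assumption}\label{ass}
The regressors $x_k(i)$ and the noises $z_k(i)$ have zero mean and are mutually independent over all $k$ and $i$. The moments $R_k=\E\{x_k(i)x_k^\top(i)\}\succ0$ and $\sigma_{z,k}^2=\E z_k^2(i)$ do not depend on $i$. The initial estimates are square-integrable and independent of the data. For mean-square statements, the regressors also have finite, time-invariant fourth moments, as the definition of $\cF$ requires.
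\end{assumption}

The cost of agent $k$ is
\[
J_k(w_k)=\E|d_k(i)-x_k^\top(i)w_k|^2=\|w_k-w_k^o\|_{R_k}^2+\sigma_{z,k}^2 .
\]
The constraints are assumed consistent, so \eqref{problem} has a unique solution $\{w_k^\star\}$. Agent $k$ appears in $j_k\geq1$ constraints.

\subsection{Distributed solution}

Agent $k$ keeps one copy $w_{k_m}$ of its estimate for each of its constraints, $m=1,\ldots,j_k$. Let $\cI_{e,p}$ be the set of copies assigned to constraint $p$, and let $\Omega_p$ be the affine set on which these copies satisfy it. Fix weights $c_{k_m}>0$ with $\sum_m c_{k_m}=1$, and irreducible doubly stochastic $j_k\times j_k$ matrices $A_k=[a_{k_n,k_m}]$. With $\mathrm{P}_{\Omega}$ denoting Euclidean projection onto $\Omega$, algorithm \cite[(35)]{nassif} is
\begin{subequations}\label{alg}
\begin{align}
\psi_{k_m}(i+1)&=w_{k_m}(i)+\mu c_{k_m}x_k(i)\big[d_k(i)-x_k^\top(i)w_{k_m}(i)\big],\label{adapt}\\
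\col\{\phi_{\ell_n}(i+1)\}_{\ell_n\in\cI_{e,p}}&=\mathrm{P}_{\Omega_p}\big(\col\{\psi_{\ell_n}(i+1)\}_{\ell_n\in\cI_{e,p}}\big),\label{project}\\
w_{k_m}(i+1)&=\sum_{n=1}^{j_k}a_{k_n,k_m}\phi_{k_n}(i+1).\label{combine}
\end{align}
\end{subequations}
We stack all the copies into $w_e(i)$. The vectors $w_e^o$ and $w_e^\star$ are formed in the same way, with $w_k^o$ and $w_k^\star$ repeated $j_k$ times. The analysis allows any initial vector $w_e(0)$.

\section{Performance Analysis Relative to $w_e^o$}\label{sec:wo}

\subsection{Network error vector recursion}

The sets $\cI_{e,p}$ partition the copies. Step~\eqref{project} is therefore the projection onto the affine set $\Omega=\prod_p\Omega_p$, and its linear part $\cP$ is the orthogonal projector onto the direction space of $\Omega$. Step~\eqref{combine} is multiplication by $\cA^\top$, where $\cA=\diag\{A_k\otimes I_{M_k}\}$. By convexity of $\|\cdot\|^2$ and double stochasticity, $\|\cA\|\le1$. The two steps thus form one affine map $T(y)=\cA^\top\mathrm{P}_\Omega(y)$, with
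\begin{equation}\label{Q}
T(y)-T(y')=\cQ(y-y'),\qquad \cQ\triangleq\cA^\top\cP,\qquad \|\cQ\|\le1 .
\end{equation}

Let $\wt(i)=w_e^o-w_e(i)$. With one block per copy, define
\[
\cR(i)=\diag\{c_{k_m}x_k(i)x_k^\top(i)\},\qquad
\cU(i)=I-\mu\cR(i),\qquad
p_{zx}(i)=\col\{c_{k_m}x_k(i)z_k(i)\},
\]
and $\cR=\E\cR(i)\succ0$. By~\eqref{model}, step~\eqref{adapt} leaves the error $\cU(i)\wt(i)-\mu p_{zx}(i)$. Applying~\eqref{Q} gives
\begin{equation}\label{error}
\boxed{\;\wt(i+1)=\cB(i)\wt(i)+r-\mu g(i)\;}
\end{equation}
where $\cB(i)=\cQ\,\cU(i)$, $g(i)=\cQ p_{zx}(i)$, and $r=w_e^o-T(w_e^o)$. Since $\cA^\top w_e^o=w_e^o$, these are the quantities in \cite[(54)--(56)]{nassif}.

\subsection{Mean and mean-square-error behavior analysis}

Let $s_q(i)=\E\{\wt(i)^{\otimes q}\}$ for $q=1,2$. For a symmetric matrix $\Sigma$ and $\sigma=\vc(\Sigma)$, the learning curve is
\[
\zeta(i)\triangleq\E\|\wt(i)\|_\Sigma^2=s_2^\top(i)\sigma .
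\]
The network mean-square deviation corresponds to $\Sigma=\frac1N\diag\{\frac1{j_k}I_{j_kM_k}\}$. Put
\[
\cB=\E\cB(i)=\cQ(I-\mu\cR),\qquad
\cF=\E\{\cB^\top(i)\otimes\cB^\top(i)\},\qquad
\cG=\E\{g(i)g^\top(i)\}.
\]
Explicitly, $\cG=\cQ\diag\{\sigma_{z,k}^2\,c_kc_k^\top\otimes R_k\}\cQ^\top$ with $c_k=\col\{c_{k_m}\}_m$.

By Assumption~\ref{ass}, $\cB(i)$ is independent of $\wt(i)$, and $g(i)$ has zero mean given both. The expectations of~\eqref{error} and of its Kronecker square are therefore
\begin{equation}\label{moments}
\boxed{\;
\begin{bmatrix}s_2(i+1)\\ s_1(i+1)\end{bmatrix}
=\begin{bmatrix}\cF^\top&\cB\otimes r+r\otimes\cB\\ 0&\cB\end{bmatrix}
\begin{bmatrix}s_2(i)\\ s_1(i)\end{bmatrix}
+\begin{bmatrix}r\otimes r+\mu^2\vc(\cG)\\ r\end{bmatrix}\;}
\end{equation}
We abbreviate the first row as $s_2(i+1)=\cF^\top s_2(i)+y(i)$, with
\[
y(i)=\mu^2\vc(\cG)+r\otimes r+(\cB\otimes r+r\otimes\cB)s_1(i).
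\]

The coefficients in~\eqref{moments} are constant and the matrix is block triangular. If $\cB$ and $\cF$ are stable, so is this matrix, and the state converges to the unique fixed point from any initial condition. Back-substitution gives
\begin{align}
s_1(\infty)&=(I-\cB)^{-1}r,\label{bias}\\
\zeta(\infty)&=y^\top(\infty)(I-\cF)^{-1}\sigma.\label{steady}
\end{align}
The second row of~\eqref{moments} stands alone, so \eqref{bias} needs only the stability of $\cB$.

Recursion~\eqref{moments} already determines the learning curve. To put it in the form of~\cite{nassif}, set $\Gamma(i)=[s_2^\top(i)-s_2^\top(0)\cF^i](\cF-I)$. Substituting $s_2^\top(i+1)=s_2^\top(i)\cF+y^\top(i)$ gives
\begin{subequations}\label{transient}
\begin{align}
\zeta(i+1)&=\zeta(i)+s_2^\top(0)(\cF-I)\cF^i\sigma+y^\top(i)\sigma+\Gamma(i)\sigma,\\
\Gamma(i+1)&=\Gamma(i)\cF+y^\top(i)(\cF-I),\qquad\Gamma(0)=0 .
\end{align}
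\end{subequations}
In place of $y(i)$, \cite{nassif} uses the vectorization of $\mu^2\cG+rr^\top+2rs_1^\top(i)\cB^\top$. The symmetric part of this matrix vectorizes to $y(i)$. Both choices give the same values of $\zeta$, because $\cF\sigma=\vc(\E\{\cB^\top(i)\Sigma\cB(i)\})$ again represents a symmetric matrix.

\subsection{Stability conditions}

The matrices $\cB$ and $\cF^\top$ are the cases $q=1$ and $q=2$ of
\[
\E\{\cB(i)^{\otimes q}\}=\cQ^{\otimes q}\,\E\{\cU(i)^{\otimes q}\}.
\]
The first factor has norm at most one, and the second is symmetric. Hence
\begin{equation}\label{key}
\boxed{\;\rho\big(\E\{\cB(i)^{\otimes q}\}\big)\le\big\|\E\{\cB(i)^{\otimes q}\}\big\|\le\rho\big(\E\{\cU(i)^{\otimes q}\}\big),\qquad q=1,2.\;}
\end{equation}
The last quantity is the spectral radius for $\cQ=I$, that is, for copies that run LMS on their own. Projecting and combining can therefore destroy neither kind of stability.

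For $q=1$, the bound is $\rho(I-\mu\cR)$. It is less than one when
\begin{equation}\label{meancond}
0<\mu<\frac{2}{\max_m c_{k_m}\cdot\lambda_{\max}(R_k)},\qquad k=1,\ldots,N .
\end{equation}

For $q=2$, expanding $(U\otimes I\mp I\otimes U)^2\succeq0$ shows that $\pm2\,U\otimes U\preceq U^2\otimes I+I\otimes U^2$ for every symmetric $U$. Taking $U=\cU(i)$ and averaging, we get
\begin{equation}\label{Fbound}
\rho(\cF)\le\|\E\,\cU^2(i)\|=\|I-2\mu\cR+\mu^2\E\cR^2(i)\| .
\end{equation}
Let $\lambda=\lambda_{\min}(\cR)$ and $\kappa=\|\E\cR^2(i)\|$. Since $\cR^2\preceq\E\cR^2(i)$, we have $\lambda/\kappa\le1/\|\cR\|$. Consequently,
\begin{equation}\label{contract}
\|\cB\|\le1-\mu\lambda\quad\text{and}\quad 0\preceq\E\,\cU^2(i)\preceq(1-\mu\lambda)I\qquad\text{for }0<\mu\le\lambda/\kappa .
\end{equation}
We have proved the following statement, which contains the results of \cite[Sec.~IV]{nassif}.

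\begin{theorem}\label{thm1}
Under Assumption~\ref{ass}, algorithm~\eqref{alg} has the following properties.
\begin{enumerate}
\item For every $\mu$, the mean error and the learning curve obey \eqref{moments} and~\eqref{transient}.
\item Condition~\eqref{meancond} makes $\cB$ stable. Whenever $\cB$ is stable, the mean error converges to~\eqref{bias}.
\item If $\cF$ is stable as well, then $\E\|\wt(i)\|_\Sigma^2$ converges to~\eqref{steady} for every symmetric $\Sigma$.
\item Both $\cB$ and $\cF$ are stable for $0<\mu\le\lambda/\kappa$.
\end{enumerate}
\end{theorem}

\section{Performance Analysis Relative to $w_e^\star$}

\subsection{Mean and mean-square-error behavior analysis}\label{sec:transfer}

Let $\delta=w_e^o-w_e^\star$, let $\wt'(i)=w_e^\star-w_e(i)=\wt(i)-\delta$, and let $s_1'(i)=\E\wt'(i)$. The vector $w_e^\star$ lies in $\Omega$ and has equal copies at each agent, so $T(w_e^\star)=w_e^\star$. By~\eqref{Q},
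\[
r=(I-\cQ)\delta=(I-\cB)\delta-\mu r',\qquad r'\triangleq\cQ\cR\delta .
\]
Subtracting $\delta$ from the second row of~\eqref{moments} and from~\eqref{bias}, and expanding a square, we obtain
\begin{subequations}\label{star}
\begin{align}
s_1'(i+1)&=\cB s_1'(i)-\mu r',\\
s_1'(\infty)&=-\mu(I-\cB)^{-1}r'\qquad(\cB\text{ stable}),\label{bias2}\\
\E\|\wt'(i)\|_\Sigma^2&=\zeta(i)-2s_1^\top(i)\Sigma\delta+\|\delta\|_\Sigma^2 .
\end{align}
\end{subequations}
Theorem~\ref{thm1} thus carries over to $w_e^\star$, with the formulas of \cite[(84)--(87)]{nassif}.

Call $v$ a \emph{feasible direction} if $\cP v=v$ and $v$ has equal copies at each agent. On vectors with equal copies, the cost in~\eqref{problem} is $\|w_e-w_e^o\|_{\cR}^2$ plus a constant. Optimality of $w_e^\star$ therefore gives
\begin{equation}\label{opt}
v^\top\cR\delta=0\qquad\text{for every feasible direction }v .
\end{equation}
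The bias~\eqref{bias2} vanishes in the two cases noted in~\cite{nassif}. If $w_e^o$ satisfies the constraints, then $\delta=0$. If every $j_k=1$, then $\cQ=\cP$, and \eqref{opt} says that $r'=\cP\cR\delta=0$.

\subsection{Small step-size behavior}\label{sec:small}

Take $0<\mu\le\lambda/\kappa$. The factor $\mu$ in~\eqref{bias2} does not by itself make the bias small, since \eqref{contract} gives only $\|(I-\cB)^{-1}\|\le1/(\mu\lambda)$. The missing fact is that $r'$ lies in the range of $I-\cQ$.

To see this, suppose that $\cQ^\top v=v$, that is, $\cP\cA v=v$. Then $\cP v=v$ and
\[
\|v\|=\|\cP\cA v\|\le\|\cA v\|\le\|v\| .
\]
An orthogonal projector fixes any vector whose norm it preserves, so $\cA v=\cP\cA v=v$. Each $A_k$ is stochastic and irreducible, so $v$ has equal copies and is a feasible direction. By~\eqref{opt}, $v^\top r'=v^\top\cR\delta=0$. Thus $r'$ is orthogonal to the kernel of $(I-\cQ)^\top$, and $r'=(I-\cQ)h$ for some $h$ that does not depend on $\mu$.

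Inserting $r'=(I-\cB)h-\mu\cQ\cR h$ into~\eqref{bias2} gives $s_1'(\infty)=-\mu h+\mu^2(I-\cB)^{-1}\cQ\cR h$. Therefore
\begin{equation}\label{biasbound}
\boxed{\;\|s_1'(\infty)\|\le\beta\mu,\qquad\beta\triangleq\|h\|+\|\cR h\|/\lambda .\;}
\end{equation}

It remains to bound the fluctuations. The limits in Theorem~\ref{thm1} do not depend on the initial condition, so we may start from $\wt(0)=s_1(\infty)$. Then $u(i)=\wt(i)-s_1(\infty)$ has zero mean for all $i$, and \eqref{error} becomes
\[
u(i+1)=\cQ\big[\cU(i)u(i)-\mu n(i)\big],\qquad n(i)=(\cR(i)-\cR)s_1(\infty)+p_{zx}(i).
\]
The two terms of $n(i)$ are uncorrelated, so $\E\|n(i)\|^2\le\kappa\|s_1(\infty)\|^2+\tau$, where $\tau=\E\|p_{zx}(i)\|^2$. Moreover, $u(i)$ has zero mean and is independent of the pair $(\cU(i),n(i))$. The cross term therefore vanishes, and \eqref{Q} and~\eqref{contract} give
\[
\E\|u(i+1)\|^2\le(1-\mu\lambda)\,\E\|u(i)\|^2+\mu^2\big(\kappa\|s_1(\infty)\|^2+\tau\big).
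\]
We sum the geometric series, and use $\wt'(i)=u(i)+s_1'(\infty)$ and $s_1(\infty)=\delta+s_1'(\infty)$, to conclude that
\begin{equation}\label{msdbound}
\boxed{\;\lim_{i\to\infty}\E\|\wt'(i)\|^2\le\frac{\mu}{\lambda}\Big[\kappa(\|\delta\|+\beta\mu)^2+\tau\Big]+\beta^2\mu^2 .\;}
\end{equation}

\begin{theorem}
Under Assumption~\ref{ass}, the errors relative to $w_e^\star$ obey~\eqref{star} and converge under the conditions of Theorem~\ref{thm1}. When $\cB$ is stable, the bias is zero if $w_e^o$ satisfies the constraints or if every $j_k=1$. For $0<\mu\le\lambda/\kappa$, the bounds \eqref{biasbound} and~\eqref{msdbound} hold. In particular, the squared bias is $O(\mu^2)$ and the steady-state mean-square error is $O(\mu)$.
\end{theorem}

\section{Conclusion and Perspectives}

The performance analysis of~\cite{nassif} reduces to the moment recursion~\eqref{moments} and the inequality~\eqref{key}. The constraints and the combination weights affect the proof of Theorem~\ref{thm1} only through $\|\cQ\|\le1$, so any nonexpansive affine map could replace the last two steps of~\eqref{alg}. Temporally correlated regressors and inequality constraints are not covered, since \eqref{moments} relies on independence and on $T$ being affine.

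\appendices
\section{Evaluation of $\cF$ for Gaussian Regressors}

Put $W=\cQ^\top\Sigma\cQ$. Splitting $\cU(i)$ into its mean and a zero-mean part gives
\[
\cF\sigma=\vc\big(\cB^\top\Sigma\cB+\mu^2K\big),\qquad K=\E\{(\cR(i)-\cR)W(\cR(i)-\cR)\}.
\]
By independence, the blocks of $K$ that link different agents are zero. For a zero-mean Gaussian vector with covariance $R$, Isserlis' formula~\cite{isserlis} states that $\E\{x_ax_bx_cx_d\}=R_{ab}R_{cd}+R_{ac}R_{bd}+R_{ad}R_{bc}$. The remaining blocks are therefore
\[
K_{k_m,k_n}=c_{k_m}c_{k_n}\Big[R_kW_{k_m,k_n}^\top R_k+R_k\tr(R_kW_{k_m,k_n})\Big].
\]
This holds for every $\Sigma$, so it determines $\cF$, and the $M_k$ need not be equal. The transpose is absent from \cite[App.~B]{nassif}. It is needed in general, because the off-diagonal blocks of a symmetric matrix need not be symmetric.

The same formula gives $\E\{(x_k(i)x_k^\top(i))^2\}=2R_k^2+R_k\tr(R_k)$. By \eqref{meancond} and~\eqref{Fbound}, both $\cB$ and $\cF$ are then stable as soon as $\mu>0$ and
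\[
\mu\,c_{k_m}\big(2\lambda_{\max}(R_k)+\tr(R_k)\big)<2\qquad\text{for all }k,m .
\]

\section{Performance Comparison}\label{app:order}

Let $\widehat w_e(i)$ be the iterate obtained by combining before projecting, with the same data and the same initial vector as $w_e(i)$. Suppose that $c_{k_m}=1/j_k$ and that the copies at each agent start equal. The adaptation step $S_i$ then applies one and the same affine map to all the copies at an agent. It therefore commutes with $\cA^\top$, which takes convex combinations of these copies. Hence
\[
\cA^\top\widehat w_e(i+1)=\cA^\top\mathrm{P}_\Omega\big(\cA^\top S_i(\widehat w_e(i))\big)=T\big(S_i(\cA^\top\widehat w_e(i))\big).
\]
This is recursion~\eqref{alg}, with the same initial value, so $w_e(i)=\cA^\top\widehat w_e(i)$ for all $i$. Since $\cA^\top$ is nonexpansive and fixes $w_e^\star$,
\[
\|w_e^\star-w_e(i)\|\le\|w_e^\star-\widehat w_e(i)\|
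\]
at every iteration and for every realization of the data. This contains the comparison in \cite[App.~D]{nassif}, which concerns the steady state with $w_e^o=w_e^\star$ and uniform $A_k$, and which uses the approximation of $\cF$.

\end{document}
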